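# Penalty Logic and Symmetric Neural Networks: A Series-Parallel Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Pinkas's theorem that penalty logic and quadratic energy functions describe the same rankings of worlds, up to an additive constant. As in the original, finite penalties are represented exactly and infinite ones by large weights. A formula over ¬, ∧, ∨ is turned directly into a network of linear size: a literal is a product of two differences, a conjunction is a parallel connection, and a disjunction is a series connection. Correctness follows from one induction. No sub-formula is named, no constraint on hidden units has to be enforced, and no cubic term arises. The converse translation preserves length if hidden propositions are allowed. It also exists without them, but then cannot always have linear length.

## 1. Introduction

Penalty logic handles conflicting knowledge by putting a price on each assumption and preferring the cheapest worlds. A symmetric neural network [Hopfield 82] also has preferred states, namely those of low energy. The main theorem of [Pinkas 91] (Theorems 2 and 3 and Corollary 8.1 there) says that the two formalisms can simulate each other. The simulation preserves the rank of every world up to a common constant, with infinite penalties approximated by large weights. The network obtained from a knowledge base is compact.

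The difficulty is in going from logic to networks, since assumptions may be nested to any depth while the energy must be quadratic. The usual solution introduces units that stand for sub-formulas and adds terms that force these units to take the right values. One must then show that breaking this discipline never pays.

Our aim is to remove that machinery. Measure falsity by a number that is zero for a true formula and at least one for a false formula. Conjunction is then addition, and disjunction is minimization. A network already performs both operations, because it adds its terms and minimizes over its hidden units. We only need a wiring in which one hidden unit chooses between two sub-networks, and a series connection does this. For a single clause the wiring is essentially that of [Ansótegui, Levy 24]. We observe that it nests, and so handles all formulas.

Sections 2 and 3 give the definitions, and Section 4 contains the whole proof. Section 5 discusses the size bounds, and Section 6 compares the proof with earlier ones.

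## 2. Energy functions and their ranks

All variables take values in $\{0,1\}$. A *world* is an assignment $\vec x$ to the *visible* variables. The remaining variables are *hidden*.

DEFINITION **2.1** An *energy function* $E(\vec x,\vec t)$ is a real multilinear polynomial in visible variables $\vec x$ and hidden variables $\vec t$. Its *length* is the number of occurrences of variables in its sum-of-products form. Its *rank* is
$$Erank_E(\vec x)=\min_{\vec t}E(\vec x,\vec t).$$

Any polynomial can be made multilinear by using $y^2=y$. An energy function of degree at most two is *quadratic*, and it specifies a symmetric network. The variables are the units, the second-order terms are the connections, and the first-order terms are the thresholds.

DEFINITION **2.2** Two descriptions of a ranking of worlds are *strongly equivalent* if their rank functions differ by a constant.

We allow $E$ a constant term. Deleting it does not affect strong equivalence.

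## 3. Assumptions with penalties

As in Example 4.1 of [Pinkas 91], a *formula* is built from atoms by ¬, ∧ and ∨. (Section 5 treats other connectives.) Its *length* is the number of occurrences of atoms, and $H_\varphi\in\{0,1\}$ denotes the truth value of $\varphi$.

DEFINITION **3.1** A *penalty logic formula* (PLOFF) is a finite set $\psi=\{\langle\rho_i,\varphi_i\rangle\}$ of formulas $\varphi_i$ with penalties $0<\rho_i\le\infty$. Its *length* is the total length of the $\varphi_i$. Its *violation rank* is
$$Vrank_\psi(\vec x)=\min_{\vec z}\sum_i\rho_i\,H_{\neg\varphi_i}(\vec x,\vec z),$$
where $\vec z$ lists the hidden atoms of $\psi$, if any, and $\infty\cdot0=0$.

## 4. The equivalence

### 4.1. From penalty logic to networks

By De Morgan's laws we may assume, without changing the length, that negation is applied only to atoms. We read the literals $x$ and $\neg x$ as the numbers $x$ and $1-x$. We also use a false literal $\bot$, read as $0$.

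DEFINITION **4.1** Let $u$ and $v$, the *terminals*, be variables or constants in $\{0,1\}$. Define the quadratic polynomial $Q_\varphi(u,v)$ by
$$
\begin{aligned}
Q_\ell(u,v)&=(u-v)(u-\ell) &&\text{for a literal }\ell,\\
Q_{\alpha\wedge\beta}(u,v)&=Q_\alpha(u,v)+Q_\beta(u,v) &&\text{(parallel)},\\
Q_{\alpha\vee\beta}(u,v)&=Q_\alpha(u,t)+Q_\beta(t,v) &&\text{(series)},
\end{aligned}
$$
where each occurrence of ∨ has its own new hidden variable $t$.

**Lemma 1** *For every assignment to the atoms,* $\ \min_{\vec t}\,Q_{\varphi\vee\bot}(1,0)=H_{\neg\varphi}$.

*Proof.* The factors of $(u-v)(u-\ell)$ are both $\ge0$ when $u=1$ and both $\le0$ when $u=0$, so every $Q_\varphi$ is non-negative. If the terminals are equal, giving their common value to all hidden variables makes every first factor vanish. Hence $Q_\varphi(0,0)$ and $Q_\varphi(1,1)$ have minimum $0$.

Put $d(\varphi)=\min_{\vec t}Q_\varphi(1,0)$. The two operands of a connective introduce disjoint sets of hidden variables, so they can be minimized separately. Therefore
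$$d(\ell)=1-\ell,\qquad d(\alpha\wedge\beta)=d(\alpha)+d(\beta),\qquad d(\alpha\vee\beta)=\min\{d(\alpha),d(\beta)\}.$$
The last equation holds because $t=0$ gives $Q_\alpha(1,0)+Q_\beta(0,0)$, while $t=1$ gives $Q_\alpha(1,1)+Q_\beta(1,0)$.

By induction, $d(\varphi)=0$ if $\varphi$ is true and $d(\varphi)\ge1$ if it is false. Thus $d(\varphi\vee\bot)=\min\{d(\varphi),1\}=H_{\neg\varphi}$. ∎

**Theorem 1** *Let $\psi=\{\langle\rho_i,\varphi_i\rangle\}$ be a PLOFF of length $L$ with finite penalties. There is a quadratic energy function $E$ with $Erank_E=Vrank_\psi$ that has at most $L$ new hidden units and at most $3L$ connections.*

*Proof.* Using separate new variables for each $i$, set
$$E=\sum_i\rho_i\,Q_{\varphi_i\vee\bot}(1,0).$$
By Lemma 1, minimizing over the new variables leaves $\sum_i\rho_iH_{\neg\varphi_i}$. Minimizing this over the hidden atoms of $\psi$ gives $Vrank_\psi$.

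If $\varphi_i$ has length $k$, then $\varphi_i\vee\bot$ has at most $k$ disjunctions. Each of the $k$ literals contributes at most three second-order terms, and $\bot$ contributes none. ∎

**Infinite penalties.** No network with real weights has an infinite rank. As in footnote 8 of [Pinkas 91], we first replace $\infty$ by a number $M$ greater than the sum of the finite penalties. A finite total penalty is then unchanged and less than $M$, while an infinite one becomes at least $M$. So Theorem 1 gives $Erank_E=Vrank_\psi<M$ on all worlds of finite violation rank, and $Erank_E\ge M$ on all others.

EXAMPLE **4.1** For $\psi=\{\langle1,(A\wedge B)\vee(\neg A\wedge C)\rangle\}$ we obtain
$$E=(1-t)(1-A)+(1-t)(1-B)+(t-s)(t-1+A)+(t-s)(t-C)+s.$$
The hidden units select an alternative.

| $t$ | $s$ | Energy | Meaning |
|---|---|---|---|
| 0 | 0 | $(1-A)+(1-B)$ | test $A\wedge B$ |
| 1 | 0 | $A+(1-C)$ | test $\neg A\wedge C$ |
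| 1 | 1 | $1$ | pay the penalty |

The fourth state has energy at least $1$, so there is no need to forbid it.

### 4.2. From networks to penalty logic

**Theorem 2** *Every energy function $E$, of any degree, is strongly equivalent to*

1. *a PLOFF with finite penalties that has the same length and the same hidden variables as $E$; and*
2. *a PLOFF with finite penalties and no hidden atoms.*

*Proof.* For part 1 we use Pinkas's term-by-term rule. Take a non-constant term $w\,y_1\cdots y_k$ and write it as $wH_C$, where $C=y_1\wedge\dots\wedge y_k$.

- If $w>0$, include $\langle w,\neg C\rangle$, which costs $wH_C$.
- If $w<0$, include $\langle -w,C\rangle$, which costs $wH_C-w$.

The total cost is $E$ plus a constant. Now minimize over the hidden variables.

For part 2, apply part 1 to the polynomial
$$\sum_{\vec a}Erank_E(\vec a)\prod_{j:\,a_j=1}x_j\prod_{j:\,a_j=0}(1-x_j),$$
which has no hidden variables and equals $Erank_E(\vec x)$ in every world. ∎

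COROLLARY **4.1** (Pinkas) *PLOFFs with finite penalties and quadratic energy functions describe the same rank functions, up to additive constants.*

Applying Theorem 2(1) and then Theorem 1 converts any energy function into a strongly equivalent quadratic one of linear length. Order reduction, a tool in the original proof, is thus a consequence of this one.

## 5. The scope of the size bounds

The proof is complete. We add two observations on what compactness means in each direction.

OBSERVATION **5.1** *The network of Theorem 1 can still be given size $O(L)$ if all binary connectives, such as ↔ and ⊕, are primitive.*

*Proof.* Expanding nested occurrences of these connectives may lengthen a formula, so here we do use names [Tseitin 68]. Give each binary connective of $\varphi$ a new hidden atom $z_g$. A formula $D_g$ of bounded length over ¬, ∧, ∨ says that $z_g$ is the result of applying that connective to the literals that represent its operands. Let $\varphi'$ be the conjunction of all the $D_g$ with the literal that represents $\varphi$. For each assignment to the old atoms exactly one $\vec z$ satisfies all the $D_g$, and so $\min_{\vec z}H_{\neg\varphi'}=H_{\neg\varphi}$. Apply Theorem 1 to $\{\langle\rho_i,\varphi_i'\rangle\}$. ∎

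In the converse direction, [Pinkas 91] first eliminates the hidden variables and then translates term by term. The output is linear in the polynomial that remains after elimination. Since a function has only one multilinear form, Theorem 2(2) has the same bound. A bound linear in the original network is given by Theorem 2(1). In general it requires hidden atoms, as the shrinkage argument of [Subbotovskaya 61] shows.

OBSERVATION **5.2** *For $n\ge2$, the parity function $p_n=x_1\oplus\dots\oplus x_n$ is the rank of a network of size $O(n)$. Every strongly equivalent PLOFF over ¬, ∧, ∨ without hidden atoms has length at least $2(n/2)^{3/2}$.*

*Proof.* The network comes from Observation 5.1, applied to $\langle1,\neg p_n\rangle$.

Let $L_n$ be the least total length of formulas $\varphi_i$ over ¬, ∧, ∨ in an identity $p_n=A+\sum_iw_iH_{\varphi_i}$, with $A$ affine and the $w_i$ real. It suffices to bound $L_n$. Since $p_2$ is not affine, $L_2\ge2$.

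For $n\ge3$ take a shortest identity, with negations on atoms only. No $\varphi_i$ is a literal, since a literal could be absorbed into $A$. So every occurrence of a literal $\ell$ has a partner $\gamma$, in a sub-formula $\ell\wedge\gamma$ or $\ell\vee\gamma$. The atom of $\ell$ does not occur in $\gamma$, since there it could be replaced by a constant and simplified away.

Some atom occurs at least $L_n/n$ times. The partners of its occurrences do not contain it, and are therefore pairwise disjoint. One of its two values makes at least half of these partners irrelevant. Substituting that value and simplifying leaves an identity for $p_{n-1}$ or $1-p_{n-1}$. Hence
$$L_{n-1}\le\Big(1-\frac3{2n}\Big)L_n\le\Big(\frac{n-1}{n}\Big)^{3/2}L_n,$$
and $L_n\ge(n/2)^{3/2}L_2$. ∎

## 6. Related work

The equivalence is due to [Pinkas 91] and is developed further in [Pinkas 95]. The 1991 construction names each assumption and protects the names by a large weight. It then breaks the definitions into three-variable pieces, writes the pieces as cubic polynomials, and calls an order-reduction procedure. Definition 4.1 replaces all these stages. In the converse direction we keep Pinkas's rule for terms, and use ordinary interpolation in place of his elimination algorithm.

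The simplest earlier route we know to a network of linear size goes gate by gate. It uses the penalty of [Rosenberg 75] or its relatives, as in [Biamonte 08] and [Bian et al. 18]. One writes the formula with ¬ and ∧, names each conjunction $a\wedge b$ by a unit $z$, adds $ab-2az-2bz+3z$ for each such unit, and charges for a false output. Three things must then be shown:

1. The gate polynomial vanishes when $z=ab$ and is at least one otherwise.
2. By induction, the vanishing of all gate polynomials forces every name to be correct.
3. Incorrect names cost at least as much as they can save at the output.

Our proof retains an induction, but has no gate relation to verify and no incorrect names to exclude. The only facts it uses about $(u-v)(u-\ell)$ are its sign and its values at $u=v$ and at $(u,v)=(1,0)$, and these can be read off the two factors. Conjunctions need no units at all. The gate method has the advantage of applying directly to circuits with shared sub-formulas, where we would need the naming step of Observation 5.1.

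[Tran, Garcez 21] give a short translation into restricted Boltzmann machines. It starts from a disjunctive normal form with mutually exclusive terms. Such a form can be exponentially longer than the formula, so this route does not give the size bound of Theorem 1.

The closest construction is that of [Ansótegui, Levy 24, §4.2], who translate a single clause into a chain of triangles of XOR constraints. Up to a constant, the cost of one triangle is our $(u-v)(u-\ell)$. On a clause our network is their chain, apart from the treatment of one end. Linked triangles also encode not-all-equal clauses in [Mooney et al. 19], and the series rule echoes the splitting of long clauses in [Karp 72]. Reading a formula as a series-parallel network goes back to [Shannon 38]. What we add is that any link of the chain may be replaced by the two-terminal network of an arbitrary formula. This turns a gadget for clauses into a proof of the general theorem.

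## 7. Conclusions

With finite penalties, the network for a knowledge base over ¬, ∧, ∨ can be written down at once as $\sum_i\rho_iQ_{\varphi_i\vee\bot}(1,0)$. Parallel connection adds costs, series connection takes the smaller cost, and the final $\bot$ offers the option of paying the penalty. These three facts give the exact rank of every world with a network of linear size. Together with the term-by-term converse, they prove Pinkas's equivalence.
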